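# Spurious Local Minima in Kernel Value-at-Risk Portfolio Optimization: The Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel value at risk (VaR) averages the sample loss quantiles within a bandwidth $h$ of the confidence level. It is nonconvex and is usually minimized by local methods. We determine how much smoothing is needed before a local solution can be trusted. For $N$ independent scenarios, a convex feasible set of dimension $d$, and a unimodal kernel with bounded support, the critical bandwidth is $(d/N)\log(N/d)$, as $d$ and $N/d$ grow. Far above it, and with $h$ small, every stationary point is nearly optimal, provided the true VaR is convex and tails are at most exponential. Far below it, and in particular for historical VaR, there is a local minimizer next to every nonstationary portfolio of bounded volatility, provided returns have a normal component and the feasible set is not too thin. In the classical normal mean-variance setting we find the whole transition: the local minimizers fill an explicit ellipsoid. Finally, under the convexity and tail conditions and bounds on the loss densities, block coordinate descent with a suitable fixed penalty reaches a nearly optimal portfolio from any start, even for historical VaR.

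**Keywords:** portfolio selection • kernel VaR • spurious local minima • phase transition • block coordinate descent

## 1. Introduction

The value at risk of a portfolio is a quantile of its loss. Its sample version, historical VaR, has many local minimizers even when the true VaR is convex. The usual remedy is to smooth the sample quantile and then run a local method (Gaivoronski and Pflug 2005, Xi et al. 2014, Peña-Ordieres et al. 2020).

Cui et al. (2018) smooth with the kernel quantile estimator of Parzen (1979) and minimize by block coordinate descent (BCD). Their statistical analysis concerns the global minimizer of the sample problem, whereas their algorithm finds approximate stationary points. They report that these points are good portfolios. This leaves open whether smoothing removes the bad local solutions, and how large the bandwidth must be to do so.

Existing theory does not settle the question. Clarkson (1993) bounds the number of local minima of a level in a hyperplane arrangement, which is what historical VaR is, but does not locate them. Mei et al. (2018) transfer benign landscapes from the population to the sample for smooth losses. Wang et al. (2026) show that this transfer can fail without smoothness, and Le (2026) studies convergence of empirical subgradients for transport-based objectives. To our knowledge, no earlier work identifies the amount of smoothing at which bad local minimizers of sample VaR disappear.

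We show that the answer is governed by the ratio
$$c=\lim\frac{Nh}{d\log(N/d)},\qquad d\to\infty,\quad N/d\to\infty,\quad h\to0 .$$
Our contribution has four parts.

1. If $c=\infty$, every stationary point is nearly optimal. This holds on any convex feasible set, when the true VaR is convex near the confidence level and tails are at most exponential. The bound is nonasymptotic (Theorem 1).
2. If $c=0$, every portfolio of bounded volatility with a feasible descent direction of nonvanishing slope is close to a local minimizer. This requires a normal component in the returns and a volume condition on the feasible set (Theorem 2).
3. Suppose returns are normal, the expected return is fixed, and the feasible set satisfies the volume condition and contains the minimum-variance portfolio of its affine hull. For $0<c<\infty$, the local minimizers fill exactly the feasible portfolios with
$$\frac{\text{variance}}{\text{minimum variance}}\le1+\frac{2\int K^2}{c\,z_\alpha^2},$$
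where $K$ is the kernel and $z_\alpha$ is the normal quantile (Theorem 3).
4. Under the conditions of part 1 and bounds on the loss densities, BCD with a suitable fixed penalty is nearly optimal from every start, even when $h=0$ (Theorem 4). The penalty supplies the smoothing that the kernel lacks.

Several of our tools come from elsewhere. A gradient of kernel VaR is a linear function of concomitants of order statistics (Yang 1981). We bound these uniformly by sample compression (Floyd and Warmuth 1995, Calafiore and Campi 2005). The scale $Nh\asymp\log N$ is familiar from the laws of Erdős and Rényi (1970) for moving averages. Our comparison with a resampled data set is a form of planting (Achlioptas and Coja-Oghlan 2008).

Section 2 sets up the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 gives the exact law for normal returns. Section 6 analyzes BCD, and Section 7 concludes.

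## 2. Problem Formulation and Preliminary Properties

### 2.1. The Kernel VaR Model

Let $L\in\mathbb R^n$ be the vector of asset losses, and let $L_1,\dots,L_N$ be independent copies. The feasible set $\Omega$ is a closed convex subset of $\{x:\sum_i x_i=1\}$ and includes any return constraint. Its dimension is $d\ge1$. We assume $N\ge3d$ and write $\ell=\log(N/d)$.

Let $F(x,t)=\mathbb P(x^TL\le t)$, and let $\hat F$ be its empirical version. Their lower $s$-quantiles are $q_s(x)$ and $\hat q_s(x)$. The level $\alpha\in(1/2,1)$ is fixed, and $q=q_\alpha$ is the true VaR.

The kernel $K$ is a fixed bounded probability density on $[-1,1]$, even and nonincreasing on $[0,1]$. Put $V(x)=(x^TL_i)_{i\le N}$, and let $y_{[j]}$ denote the $j$th smallest entry of $y$. For $0\le h<1-\alpha$, the model is
$$\text{(P)}\qquad\min_{x\in\Omega}\ \varrho(x)=\int K(z)\,\hat q_{\alpha+hz}(x)\,dz=\phi(V(x)),\qquad \phi(y)=\sum_{j=1}^Nw_jy_{[j]} .$$
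The case $h=0$ is historical VaR. The weights $w_j$ form a unimodal probability vector supported on $\alpha-h\le j/N\le\alpha+h+1/N$. For $h>0$,
$$\|w\|_\infty\le\frac{K(0)}{Nh},\qquad\|w\|_2^2\le\frac{\|K\|_2^2}{Nh}.\tag{1}$$

A point $x\in\Omega$ is *stationary* if some Clarke subgradient $g\in\partial\phi(V(x))$ satisfies $g^T(V(x')-V(x))\ge0$ for all $x'\in\Omega$. This is condition (8) of Cui et al. (2018), and every local minimizer satisfies it.

An *ordering at $x$* is a permutation $\pi$ with $x^TL_{\pi(1)}\le\dots\le x^TL_{\pi(N)}$. Every subgradient is a convex combination of copies of $w$ permuted by such orderings. Fix $x^*\in\Omega$, and put $Y=L^Tx^*$ and $Y_i=L_i^Tx^*$. Taking $x'=x^*$ shows that every stationary $x$ has an ordering $\pi$ with
$$\varrho(x)\le\sum_jw_jY_{\pi(j)}.\tag{2}$$

### 2.2. Assumptions on the Market

The first assumption is used above the threshold.

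**Assumption A.** The portfolio $x^*$ minimizes $q$ over $\Omega$, and $x^TL$ has a continuous distribution for each $x\in\Omega$. There are constants $\varsigma>0$ and $0<\delta_0<\min(\alpha-\frac12,1-\alpha)$ such that $\mathbb E e^{|Y-q(x^*)|/\varsigma}\le2$. Moreover, for each $x\in\Omega$, with $s=F(x,x^TL)$, the following hold on the event $|s-\alpha|\le\delta_0$:

- (A1) $\mathbb E[Y\mid x^TL]\le q_s(x^*)$.
- (A2) $\mathbb E\big[\exp(|Y-\mathbb E[Y\mid x^TL]|/\varsigma)\mid x^TL\big]\le2$.

The gradient of VaR is $\nabla q_s(x)=\mathbb E[L\mid x^TL=q_s(x)]$ (Gouriéroux et al. 2000). Hence (A1) is just the gradient inequality for a convex $q_s$.

Assumption A holds for every nondegenerate log-concave law that is symmetric about its mean, with $\varsigma$ a constant multiple of the standard deviation of $Y$. For such laws $q_s$ is convex when $s>1/2$ (Meyer and Reisner 1991, Bobkov 2010). Condition (A2) holds because a standardized planar log-concave density decays exponentially, while its marginals are bounded below near the $\alpha$-quantile, with constants depending only on $\alpha$ and $\delta_0$.

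The second assumption is used below the threshold. Its constant $R\ge1$ does not depend on $d$ or $N$.

**Assumption B.**

- (B1) $L=L^0+G$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $L^0$ and $\Sigma\succ0$. Put $\|x\|=(x^T\Sigma x)^{1/2}$, and scale the losses so that the minimum of $\|x\|$ over the affine hull of $\Omega$ is 1. Then $\mathbb E(v^TL^0)^2\le R^2\|v\|^2$ for all $v$ in the span of $\Omega$.
- (B2) The set $\Omega_R=\{x\in\Omega:\|x\|\le R\}$ has $d$-dimensional volume at least that of a ball of radius $1/R$, in the metric $\|\cdot\|$.

The component $L^0$ may be skewed and heavy tailed. Condition (B2) holds when short sales are unrestricted. It also holds for the long-only simplex when $\Sigma$ has bounded condition number. In that case $\|x\|\asymp\sqrt n\|x\|_2$, and at least half of the simplex's Euclidean volume $\sqrt n/(n-1)!$ lies in $\{\|x\|_2\le2/\sqrt n\}$.

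### 2.3. Two Standard Inequalities

Write $P$ and $\hat P$ for the true and empirical laws. Throughout, $C$ denotes constants that do not depend on $d$, $N$ or $h$.

- **(T1)** If a class of sets has Vapnik–Chervonenkis (VC) dimension $O(d)$ and all its members lie in one set of probability $p$, then $\mathbb E\sup|\hat P-P|\le C\sqrt{pd/N}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).
- **(T2)** For a class of functions bounded by 1 with variances at most $v$, the variable $\mathcal Z=\sup_\psi|(\hat P-P)\psi|$ satisfies $\mathbb P(\mathcal Z>2\mathbb E\mathcal Z+t)\le\exp(-Nt^2/(C(v+t)))$ (Bousquet 2002).

Apply both to half-spaces. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-d}$,
$$\sup_{x\in\Omega,\ t\in\mathbb R}|\hat F(x,t)-F(x,t)|\le\epsilon_N:=C_0\sqrt{d/N}.\tag{3}$$
Thus *global* minimizers of (P) are nearly optimal, up to a small change of level, as soon as $h$ and $d/N$ are small. The question is what happens to the local ones.

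## 3. Stationary Points above the Critical Bandwidth

We bound the right side of (2) for all portfolios at once. Fix an integer $J\ge1$ and $\delta>0$, and put
$$D=d+2J,\qquad\Lambda=D\log(4eJN/D)+D .$$
Call a rank $j$ *admissible* if $|j/N-\alpha|\le\delta-\epsilon_N$.

**Lemma 1.** *Suppose $x^TL$ has a continuous distribution for each $x\in\Omega$. Suppose there are $b\ge0$ and measurable functions $p(x)$ and $\varsigma(x)\ge0$ such that, on the event $|F(x,x^TL)-\alpha|\le\delta$,*
$$\mathbb E[e^{\lambda(Y-p(x))}\mid x^TL]\le e^{\lambda^2\varsigma(x)^2/2}\qquad(\lambda\ge0,\ b\lambda\le1).$$
*Then, with probability at least $1-2e^{-d}$, (3) and the following hold. Let $\pi$ be an ordering at any $x\in\Omega$, and let $a=\sum_{k=1}^J\mathbf 1_{I_k}$, where the $I_k$ are intervals of admissible ranks. There are $x'\in\Omega$ and a set $S$ of at most $D$ ranks such that*
$$\sum_{j\notin S}a_j\big(Y_{\pi(j)}-p(x')\big)\le\varsigma(x')\|a\|_2\sqrt{2\Lambda}+2bJ\Lambda.\tag{4}$$

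**Proof.** Introduce variables $x'\in\Omega$ and thresholds $t=(t_k^-,t_k^+)_{k\le J}$. There are $4JN$ possible constraints of the form $x'^TL_i\le t_k^\pm$ or $x'^TL_i\ge t_k^\pm$. Call a set of at most $D$ of them a *basis*. There are at most $(4eJN/D)^D=e^{\Lambda-D}$ bases.

Fix a basis. If it is feasible, let $(x',t)$ minimize $\|x'\|_2^2+\|t\|_2^2$ subject to it. This point depends only on the scenarios that appear in the basis. For every other scenario put $U_i=x'^TL_i$ and
$$a_i'=\mathbf 1\{|F(x',U_i)-\alpha|\le\delta\}\sum_k\mathbf 1\{t_k^-<U_i<t_k^+\}.$$
Almost surely no $U_i$ equals a threshold. Given the basis scenarios and the $U_i$, the weights $a_i'\le J$ are fixed and the $Y_i$ are independent. The Chernoff bound gives
$$\sum_i a_i'(Y_i-p(x'))\le\varsigma(x')\|a'\|_2\sqrt{2\Lambda}+2bJ\Lambda$$
except with probability $e^{-\Lambda}$. So this inequality holds for all bases, together with (3), with probability at least $1-2e^{-d}$.

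Now take $x$, $\pi$ and $I_k=[l_k,r_k]$. Require that $t_k^-$ weakly separate the scenarios $\pi(j)$ with $j<l_k$ from the rest, and that $t_k^+$ weakly separate those with $j\le r_k$ from the rest. This system is feasible at $x$. Let $(x',t)$ be its minimum-norm solution.

The feasible set lies in dimension $D$. Apply Helly's theorem to the constraints and to the convex set of points of $\Omega\times\mathbb R^{2J}$ with strictly smaller norm. It shows that some basis within the system has the same minimum-norm solution. Let $S$ be the ranks of its scenarios.

For $j\notin S$, we have $j\in I_k$ exactly when $t_k^-<U_{\pi(j)}<t_k^+$. In that case at least $l_k$ losses at $x'$ are at most $U_{\pi(j)}$, and fewer than $r_k$ are strictly smaller. By (3), $|F(x',U_{\pi(j)})-\alpha|\le\delta$. Hence $a'_{\pi(j)}=a_j$ for all $j\notin S$, and (4) follows. □

**Lemma 2.** *Let Assumption A hold and $\delta\le\delta_0$. With probability at least $1-3e^{-d}$, (3) holds, and every ordering $\pi$ at a point of $\Omega$ and every unimodal probability vector $g$ on the admissible ranks satisfy*
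$$\sum_jg_jY_{\pi(j)}\le q_{\alpha+\delta}(x^*)+C\varsigma(\sqrt\kappa+\kappa),\qquad\kappa=\|g\|_\infty\,d\ell,$$
*where $C$ is absolute.*

**Proof.** Expanding the exponential in (A2) and using (A1) shows that Lemma 1 applies with $p=q_{\alpha+\delta}(x^*)$, $\varsigma(x)=2\varsigma$ and $b=\varsigma$. Take $J=1$, so that $\Lambda\le Cd\ell$.

A union bound shows that every $D$ scenarios satisfy $\sum|Y_i-q(x^*)|\le\varsigma(\Lambda+D)$, except with probability $\binom ND2^De^{-\Lambda-D}\le e^{-d}$. This controls the ranks in $S$. Every admissible interval $I$ therefore satisfies
$$\sum_{j\in I}(Y_{\pi(j)}-p)\le C\varsigma\big(\sqrt{|I|d\ell}+d\ell\big).$$
The sets $I(t)=\{j:g_j>t\}$ are intervals. Integrate over $0<t<\|g\|_\infty$. Since $\int|I(t)|\,dt=1$, we have $\int\sqrt{|I(t)|}\,dt\le\|g\|_\infty^{1/2}$, which gives the claim. □

**Theorem 1.** *Let Assumption A hold, $h>0$, and $\delta=h+2\epsilon_N\le\delta_0$. With probability at least $1-3e^{-d}$, every stationary point $x$ of* (P) *satisfies*
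$$q_{\alpha-\delta}(x)\le q_{\alpha+\delta}(x^*)+C\varsigma(\sqrt\kappa+\kappa),\qquad\kappa=K(0)\,\frac{d\log(N/d)}{Nh},$$
*where $C$ is absolute.*

**Proof.** By (3), $\varrho(x)\ge\hat q_{\alpha-h}(x)\ge q_{\alpha-\delta}(x)$. Combine this with (1), (2) and Lemma 2 for $g=w$. □

## 4. Local Minima below the Critical Bandwidth

Throughout this section Assumption B holds, $d\to\infty$ and $N/d\to\infty$. Choose coordinates on the span of $\Omega$ in which $\Sigma$ is the identity. Then $L\in\mathbb R^{d+1}$, and the affine hull of $\Omega$ is a hyperplane at distance 1 from the origin. Let $T$ be its direction space, and let $f(x,t)$ be the density of $x^TL$.

### 4.1. Local Regularity

**Lemma 3.** *Let $x,x'$ lie in the affine hull of $\Omega$, with $\|x\|\le2R$.*

*(a) The first and second derivatives of $F$ are bounded by $C$ in operator norm. On any fixed bounded range of $t$, $1/C\le f(x,t)\le1$. Also $|q(x)|\le C$ and $\|\nabla q(x)\|\le C$.*

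*(b) $f(x,t)\,\mathbb E[(v^TL)^2\mid x^TL=t]\le C\|v\|^2$ for all $v$ and $t$.*

*(c) The joint density of $(x^TL,x'^TL)$ is at most $1/\|x-x'\|$. For $v\in T$, $\operatorname{dist}(v,\mathbb Rx)\ge\|v\|/\|x\|$.*

**Proof.** Let $\Phi$ be the standard normal distribution function, and put $\omega=(t-x^TL^0)/\|x\|$. Then $F(x,t)=\mathbb E\Phi(\omega)$. The functions $|\omega|^k\Phi'(\omega)$ are bounded. Hence derivatives of $\Phi(\omega)$ of order at most two, in a unit direction with portfolio component $v$, are bounded by $C(1+(v^TL^0)^2)$. Now use (B1). Chebyshev's inequality bounds $q$ and gives the lower bound on $f$, and $\nabla q=-\nabla_xF/f$. This proves (a).

Given $L^0$ and $x^TL=t$, the variable $v^TL$ is normal with mean $v^TL^0+\omega v^Tx/\|x\|$ and variance at most $\|v\|^2$. Multiplying its second moment by $\Phi'(\omega)/\|x\|$ and averaging gives (b).

For (c), the parallelogram spanned by $x$ and $v\in T$ has area at least $\|v\|$. With $v=x'-x$, this area is the square root of the covariance determinant given $L^0$. □

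The next lemma says that a typical sample looks linear on a small scale $\beta$. We assume $m=N\beta\asymp d\ell$. Then $\log(1/\beta)\sim\ell$, and both $d$ and $\ell$ are $o(m)$.

Fix $M\ge1$ and $\epsilon\in(0,1)$. Call a sample *regular at $x$* if the following hold for all $|t|\le M$.

- (R1) For all $v\in T$ with $\|v\|\le M\beta$ and all $|r|\le M\beta$,
$$|(\hat F-F)(x+v,t+r)-(\hat F-F)(x,t)|\le\epsilon\beta .$$
- (R2) For all $x'$ and all intervals $I\subseteq[t-M\beta,t+M\beta]$ and $I'\subseteq\mathbb R$,
$$|(\hat P-P)(x^TL\in I,\ x'^TL\in I')|\le\epsilon\beta .$$

**Lemma 4.** *There is $c_1>0$, depending on $M$, $\epsilon$ and $R$, such that for large $N$ and each $x\in\Omega_R$ the sample is regular at $x$ with probability at least $1-e^{-c_1m}$.*

**Proof.** After replacing $M$ by $M+1$ and $\epsilon$ by $\epsilon/2$, it suffices to treat a grid of values of $t$ with spacing $\beta$. The grid has $e^{o(m)}$ points, so we may fix $t$.

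The sets in (R2) form a class of VC dimension $O(d)$ inside a slab of probability at most $2M\beta$. By (T1) the expected supremum is $O(\beta\sqrt{d/m})=o(\beta)$, and (T2) gives (R2).

For (R1), put $U=x^TL-t$, $W=v^TL-r$ and $\lambda=\max(|U|,\beta)$. Let $\chi$ be the continuous function that equals 1 on $(-\infty,0]$, equals 0 on $[1,\infty)$, and is linear in between. For $0<\epsilon'\le1/2$ define
$$\psi_W^-=\chi\Big(1+\frac{U+W}{\epsilon'\lambda}\Big)\ \le\ \mathbf 1\{U+W\le0\}\ \le\ \psi_W^+=\chi\Big(\frac{U+W}{\epsilon'\lambda}\Big).$$
The two outer functions differ only if $|U+W|\le\epsilon'\lambda$, which forces $|U+W|\le2\epsilon'\max(|W|,\beta)$. Condition on $U+W=z$, and apply Lemma 3(b) at $x+v$ together with Chebyshev's inequality. This gives
$$\mathbb E(\psi_W^+-\psi_W^-)\le C\int\min\{1,(\epsilon'M\beta/z)^2\}\,dz\le C\epsilon'M\beta .$$
Choose $\epsilon'$ so that this is at most $\epsilon\beta/10$.

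Lemma 3(b) at $x$ also gives
$$\mathbb E\frac{W^2}{\lambda^2}\le CM^2\beta,\qquad\mathbb E\frac{1+\|L\|^2}{\lambda^2}\le\frac{Cd}{\beta}.$$
The difference $\psi_W^\pm-\psi_0^\pm$ is a $(1/\epsilon')$-Lipschitz function of $W/\lambda$ that vanishes at zero. Its variance is therefore $O(\beta)$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give
$$\mathbb E\sup_{v,r}|(\hat P-P)(\psi_W^\pm-\psi_0^\pm)|\le\frac{CM\beta}{\epsilon'\sqrt N}\sqrt{\frac d\beta}=o(\beta).$$
Apply (T2) to these two classes and to the single function $\psi_0^+-\psi_0^-$. Each deviation is at most $\epsilon\beta/10$, except with probability exponentially small in $m$. Sandwiching the indicators gives (R1). □

### 4.2. Construction of Local Minimizers

Define the *normalized slope* and its critical value by
$$\Gamma(x)=\sup_{v\in T\setminus\{0\}}\frac{\nabla q(x)^Tv}{\operatorname{dist}(v,\mathbb Rx)},\qquad\theta_c=\|K\|_2\sqrt{2/c},$$
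with $\theta_0=\infty$ and $\theta_\infty=0$. By Lemma 3, $\Gamma$ is bounded on $\Omega_R$ by a constant $\Gamma_0$.

**Theorem 2.** *Let Assumption B hold. Let $d\to\infty$, $N/d\to\infty$ and $Nh/(d\ell)\to c\in[0,\infty)$, where $h=0$ is allowed. Fix $\eta>0$. With probability tending to one,* (P) *has a local minimizer within distance $\eta$ of every $x_0\in\Omega_R$ such that*

*(i) $\nabla q(x_0)^T(x_0-x_1)\ge\eta$ for some $x_1\in\Omega_R$, and*

*(ii) $\Gamma(x_0)\le\theta_c-\eta$.*

*Condition (ii) is void when $c=0$.*

The proof searches exponentially many portfolios near $x_0$ for one at which sampling noise reverses the true slope. It then shows that the reversal creates a trap.

**Proof.** The set of such $x_0$ has an $\eta/2$-net of $e^{O(d)}$ of its own points. We work on the event (3). It suffices to find a local minimizer within $o(1)$ of one fixed $x_0$, with failure probability at most $e^{-d\ell/C}$, uniformly in $x_0$.

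*Step 1: scale and profile.* We choose a scale $\beta\ge h$ with $m=N\beta\sim c'd\ell$, a constant $a>0$, and a nonnegative Lipschitz function $B$ supported on $[-1,1]$ with $\int B^2=1$. Let $\nu$ be the law of $hz/\beta$ when $z$ has density $K$. Then $\nu$ has mean zero and $\varrho=\int\hat q_{\alpha+\beta z}\,\nu(dz)$. We require, for large $N$,
$$a^2c'/2=1-3\epsilon_1\ \text{ for some }\epsilon_1>0,\qquad a\int B\,d\nu\ge\Gamma(x_0)+\eta/2.\tag{5}$$
If $c>0$, take $\beta=h$, $B$ close to $K/\|K\|_2$ in $L^2$, and $a$ slightly below $\sqrt{2/c}$. If $c=0$, fix $B$ with $B(0)>0$, take $a=(\Gamma_0+\eta)/B(0)$, and take $c'=1/a^2$. In that case $\nu$ converges to the point mass at zero.

The constants $M$ and $\epsilon$ are chosen in Step 4. They depend only on $\alpha$, $R$, $\eta$ and the choices just made. Let $c_1\le\epsilon^2/3$ be valid in Lemma 4, and then put $\epsilon_0=\min(\epsilon_1,c_1/a^2)$.

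*Step 2: test portfolios.* Put
$$e=x_0-x_1,\qquad\gamma=\nabla q(x_0)^Te\in[\eta,C],\qquad H=\{v\in T:\nabla q(x_0)^Tv=0\}.$$
The set
$$\Omega'=(1-2/\ell)x_0+x_1/\ell+\Omega_R/\ell$$
lies within $o(1)$ of $x_0$. For $x\in\Omega'$ and $0\le s\le1/\ell$, convexity gives $x+se\in\Omega$.

By (B2) and Fubini's theorem, some translate $H_0$ of $H$ meets $\Omega'$ in a set whose $(d-1)$-volume is at least $e^{-O(d\log\ell)}$ times that of the unit ball. A maximal $\beta^{1-\epsilon_1}$-separated subset of this slice has at least $\exp((1-\epsilon_1-o(1))d\ell)$ points. By (5), we may select from it a deterministic set $\mathcal C$ with
$$|\mathcal C|=\big\lceil\exp\big((1+\epsilon_0)a^2m/2\big)\big\rceil .$$

Let $\zeta$ be the unit normal to the linear span of $H_0$, oriented so that $\tau=\zeta^Te>0$. For $x\in\mathcal C$, we have $\tau=\inf_{v\in e+H}\operatorname{dist}(v,\mathbb Rx)$. Since $x$ is within $o(1)$ of $x_0$, Lemma 3(c) and the definition of $\Gamma$ give $\tau\ge(1-o(1))\gamma/\Gamma(x_0)$. In particular, $\eta/(2\Gamma_0)\le\tau\le2R$. With $\eta_1=\eta^2/(16\Gamma_0)$, (5) now gives
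$$a\tau\int B\,d\nu\ge\gamma+3\eta_1.\tag{6}$$

*Step 3: a reversed slope in regular surroundings.* Put $\xi_i=\zeta^TG_i$, and let $\mathcal F$ be generated by the vectors $L_i-\xi_i\zeta$. Then $\xi$ is standard normal and independent of $\mathcal F$. All losses of portfolios in $H_0$ are $\mathcal F$-measurable.

For $x\in\mathcal C$, let $\pi$ be the ordering at $x$, which is almost surely unique. Define
$$b_{\pi(j)}(x)=B\Big(\frac{j-\alpha N}{m}\Big),\qquad Z(x)=\frac{b(x)^T\xi}{\|b\|_2^2}.$$
The number $\|b\|_2^2\sim m$ is deterministic. Given $\mathcal F$, the variable $Z(x)$ has law $\mathcal N(0,\|b\|_2^{-2})$.

We first record what regularity implies. Write $\hat q=\hat q_\alpha(x)$ and $f=f(x_0,q(x_0))$. By (3), $\hat q=q(x_0)+o(1)$. If the sample is regular at $x$, then (R1) and Taylor's formula give
$$\Big|\hat F\big(x+\beta(u+se),\ \hat q+\beta r\big)-\alpha-\beta f\,(r-\gamma s)\Big|\le3\epsilon\beta\tag{7}$$
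for $u\in H$, $\|u+se\|\le M$ and $|r|\le M$. In particular, the scenarios with $b_i(x)>0$ have $|x^TL_i-\hat q|\le C\beta$, where $C$ does not depend on $M$ or $\epsilon$.

Let $\mathcal C'$ be the set of $x\in\mathcal C$ with this last property and with $|\hat q-q(x_0)|\le1$. It is $\mathcal F$-measurable. By Lemma 4 and Markov's inequality, $|\mathcal C'|\ge|\mathcal C|/2$ except with probability $2e^{-c_1m}$.

Take distinct $x,x'\in\mathcal C$ and two intervals of length $O(\beta)$. By Lemma 3(c), a scenario has its two losses in these intervals with probability at most $C\beta^{1+\epsilon_1}$. The probability that at least $m/\sqrt\ell$ scenarios do so is at most
$$\big(C\sqrt\ell\,\beta^{\epsilon_1}\big)^{m/\sqrt\ell}=e^{-(\epsilon_1+o(1))m\sqrt\ell}.$$
Take a union bound over the $e^{O(m)}$ pairs of portfolios and a grid of $O(\beta^{-2})$ pairs of intervals. Except with probability $e^{-m}$, the conditional correlations of $(Z(x))_{x\in\mathcal C'}$ are then at most $\rho=C/\sqrt\ell$.

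By Slepian's inequality, $\max_{\mathcal C'}(-\|b\|_2Z(x))$ conditionally dominates, in distribution,
$$\sqrt\rho\,Z_0+\sqrt{1-\rho}\max_{1\le k\le|\mathcal C'|}Z_k,$$
where the $Z_k$ are independent standard normals. The maximum exceeds $(1+\epsilon_0/4)a\sqrt m$ except with doubly exponentially small probability. The first term exceeds $-\epsilon_0a\sqrt m/8$ except with probability $e^{-m/(C\rho)}$. Hence some $x\in\mathcal C$ has $Z(x)\le-a$. A union bound also gives $|Z(x)|\le2a$ throughout $\mathcal C$. Both statements fail with probability at most $e^{-m/C}$.

For each $x\in\mathcal C$, draw a fresh $Z'\sim\mathcal N(0,\|b\|_2^{-2})$ and put
$$A=Z'-Z(x),\qquad L_i^x=L_i+A\,b_i(x)\,\zeta .$$
This resamples the component of $\xi$ along $b(x)$. So $(L_i^x)$ is an i.i.d. sample from the law of $L$, and the pair $((L_i^x),Z')$ is independent of $Z(x)$.

Consider the event that some $x\in\mathcal C$ has $Z(x)\le-a$ while either $|Z'|>\epsilon$ or $(L_i^x)$ is not regular at $x$. Its probability is at most
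$$|\mathcal C|\,e^{-a^2\|b\|_2^2/2}\cdot3e^{-c_1m}\le e^{-c_1m/3},$$
by the choice of $\epsilon_0$. We have thus found $x\in\mathcal C$ such that $(L_i^x)$ is regular at $x$ and $a-\epsilon\le A\le2a+\epsilon$.

*Step 4: the trap.* This step is deterministic. The two samples give the same losses at $x$, so (7) holds for the resampled data, with the same $\hat q$.

At $x+\beta(u+se)$ with $s\ge0$, the actual loss in scenario $i$ is the resampled loss $y_i$ minus $\beta sA\tau b_i$. The actual empirical distribution function therefore satisfies
$$\Big|\hat F\big(x+\beta(u+se),\ \hat q+\beta r\big)-\alpha-\beta\big[f\,(r-\gamma s)+\mathcal N\big]\Big|\le3\epsilon\beta,\tag{8}$$
where
$$\mathcal N=\frac1m\#\{i:\ \hat q+\beta r<y_i\le\hat q+\beta(r+sA\tau b_i)\}.$$

First take $u=0$ and a small constant $s=s_0$. Fix $z\in[-1,1]$, and put
$$\lambda=a\tau B(z)-\eta_1/2,\qquad r=z/f+s_0(\gamma-\lambda+\eta_1/2).$$
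We claim that $\mathcal N\ge fs_0\lambda-Cs_0^2-2\epsilon$. This is trivial if $\lambda\le0$. Otherwise define
$$I=\hat q+\beta\,[\,z/f-\sqrt{s_0},\ z/f+\sqrt{s_0}\,],\qquad I'=\hat q+\beta\,(r,\ r+s_0\lambda].$$
By (7), a scenario with $x^TL_i\in I$ has rank $\alpha N+m(z+O(\sqrt{s_0}+\epsilon))$. It therefore has $A\tau b_i\ge\lambda$, once $s_0$ and $\epsilon$ are small. If also $y_i\in I'$, it is counted in $\mathcal N$.

The event $(x+\beta s_0e)^TL\in I'$ has probability $\beta s_0\lambda(f+o(1))$. On this event, $x^TL\notin I$ forces $|e^TL|\ge1/(2\sqrt{s_0})$. By Lemma 3(b), this removes probability at most $C\beta s_0^2$. Now (R2) proves the claim.

Fix $s_0$ with $Cs_0^2\le fs_0\eta_1/4$, and require $5\epsilon\le fs_0\eta_1/4$. Then (8) shows that the empirical distribution function at $\hat q+\beta r$ is at least $\alpha+\beta z$. So the $(\alpha+\beta z)$-quantile is at most $\hat q+\beta r$. Integrating over $\nu$ and using (6) gives
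$$\varrho(x+\beta s_0e)\le\hat q-2\eta_1s_0\beta.\tag{9}$$

Next consider the cylinder
$$\mathcal Q=\{x+\beta(u+se):\ u\in H,\ \|u\|\le M_2,\ 0\le s\le M_1\}.$$
If $\mathcal N\le\bar{\mathcal N}\le3$ for all $r$ at a point of $\mathcal Q$, then (8) bounds each quantile from below, and integration gives
$$\varrho\ge\hat q+\beta\big(\gamma s-(\bar{\mathcal N}+3\epsilon)/f\big).$$
We apply this on the three parts of the boundary.

- On the base $s=0$, we have $\bar{\mathcal N}=0$.
- On the top $s=M_1$, we may take $\bar{\mathcal N}=3$, since at most $2m+1$ of the $b_i$ are nonzero. Choose $M_1>s_0$ so that $\gamma M_1\ge6/f$.
- On the side $\|u\|=M_2\ge4RM_1$, we have $\|u+se\|\ge M_2/2$. Each counted scenario has $|x^TL_i-\hat q|\le C\beta$, and has $y_i$ in an interval of length $CM_1\beta$. By Lemma 3(c) and (R2), we may take $\bar{\mathcal N}=CM_1/M_2+\epsilon$.

Choose $M_2$ large, then $M$ large enough to cover every use of (7), and then $\epsilon$ small. All these choices can be made uniformly in $x_0$. On the whole boundary of $\mathcal Q$ we obtain $\varrho\ge\hat q-\eta_1s_0\beta$.

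The point in (9) lies in $\mathcal Q\cap\Omega$ and has a smaller value. So the minimum of $\varrho$ over the compact set $\mathcal Q\cap\Omega$ is attained in the interior of $\mathcal Q$ relative to the affine hull of $\Omega$. That point is a local minimizer of (P), and it is within $o(1)$ of $x_0$. □

Theorems 1 and 2 together give an all-or-nothing statement.

**Corollary 1.** *Let Assumption B hold with $\Omega=\Omega_R$, and let $L^0$ be log-concave and symmetric about its mean. Let $d\to\infty$, $N/d\to\infty$ and $h\to0$. Let $q^{\rm worst}$ be the supremum of the true VaR over the local minimizers of* (P). *Then, in probability,*
$$q^{\rm worst}-\min_\Omega q\to0\ \text{ if }\ \frac{Nh}{d\ell}\to\infty,\qquad\max_\Omega q-q^{\rm worst}\to0\ \text{ if }\ \frac{Nh}{d\ell}\to0 .$$

**Proof.** The law of $L$ is symmetric and log-concave, so Assumption A holds with bounded $\varsigma$. By Lemma 3(a), $q_s(x)$ is Lipschitz in $x$ and in $s$ near $\alpha$. The first claim follows from Theorem 1.

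For the second, let $x_0$ maximize $q$ and take $x_1=x^*$. If $q(x_0)-q(x^*)<\eta$, there is nothing to prove. Otherwise convexity gives condition (i) of Theorem 2. □

## 5. The Exact Law for Normal Returns

For normal returns the constants in the two directions agree. Let $x^\circ$ be the minimum-variance portfolio of the affine hull of $\Omega$. Scale the losses so that $\|x\|^2$ is the variance of $x$ divided by that of $x^\circ$. Put $z_\alpha=\Phi^{-1}(\alpha)$ and
$$\mathcal E_c=\Big\{x\in\Omega:\ \|x\|^2\le1+\frac{2\|K\|_2^2}{c\,z_\alpha^2}\Big\},$$
so that $\mathcal E_0=\Omega$ and $\mathcal E_\infty=\{x^\circ\}$.

**Theorem 3.** *Let $L$ be nondegenerate normal, with expected return constant on $\Omega$. Assume $x^\circ\in\Omega$ and (B2). Let $d\to\infty$, $N/d\to\infty$, $h\to0$ and $Nh/(d\ell)\to c\in[0,\infty]$. For all fixed $\eta,R'>0$, with probability tending to one:*

*(a) If $c>0$, every stationary point of* (P) *is within distance $\eta$ of $\mathcal E_c$.*

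*(b) If $c<\infty$, every $x\in\mathcal E_c$ with $\|x\|\le R'$ is within distance $\eta$ of a local minimizer of* (P).

*In particular, for $0<c<\infty$, the Hausdorff distance between $\mathcal E_c$ and the set of local minimizers tends to zero in probability.*

**Proof.** The constant expected return does not affect the problem, so we may take $L=G$. Then $q(x)=z_\alpha\|x\|$ and $\|x\|^2=1+r^2$, where $r=\|x-x^\circ\|$.

(b) For a unit vector $v\in T$, put $t=x^Tv\le r$. The ratio defining $\Gamma$ is $z_\alpha t/\sqrt{\|x\|^2-t^2}$. Hence $\Gamma(x)=z_\alpha r$, and $\mathcal E_c=\{x\in\Omega:\Gamma(x)\le\theta_c\}$. Also,
$$\nabla q(x)^T(x-x^\circ)=z_\alpha r^2/\|x\|.$$
Theorem 2, with $x_1=x^\circ$ and $R$ enlarged if necessary, therefore applies wherever $r$ is bounded and stays away from $0$ and $\theta_c/z_\alpha$.

Every point in (b) is close to such a point. Near the outer boundary, move toward $x^\circ$. Near $x^\circ$, use convexity and (B2), which shows that $\Omega$ contains a point with $r\ge1/R$.

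(a) Take $x^*=x^\circ$, $\delta=h+2\epsilon_N$ and $z_\pm=\Phi^{-1}(\alpha\pm\delta)$. Given $x^TL$, the variable $Y$ is normal with mean $x^TL/\|x\|^2$ and variance $1-\|x\|^{-2}$. So Lemma 1 applies with
$$b=0,\qquad p(x)=z_+/\|x\|,\qquad\varsigma(x)=(1-\|x\|^{-2})^{1/2}.$$
Fix $\theta>\theta_c$. By the Cauchy–Schwarz inequality,
$$p(x)+\theta\varsigma(x)\le\bar p:=(z_+^2+\theta^2)^{1/2}\qquad\text{for all }x\in\Omega.\tag{10}$$

Fix a large $J$. Then $\Lambda\sim d\ell$. Put $\Delta=\|w\|_\infty/J$ and, for $0<\omega<1$,
$$a_j^\omega=\Delta\sum_{k=1}^J\mathbf 1\{w_j>(k-\omega)\Delta\}.$$
Each $a^\omega/\Delta$ is a sum of $J$ indicators of admissible intervals, and $\int_0^1a^\omega\,d\omega=w$. Moreover, $a^\omega$ vanishes off the support of $w$ and differs from $w$ by at most $\Delta$ in each entry. By (1), for every set $S$ of at most $D$ ranks,
$$\|a^\omega\|_2\le\frac{\|K\|_2+C/J}{\sqrt{Nh}},\qquad\sum_{j\notin S}a_j^\omega\ge1-\frac CJ-o(1).$$
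For large $J$ and $N$ it follows that $\|a^\omega\|_2\sqrt{2\Lambda}\le\theta\sum_{j\notin S}a_j^\omega$. Then (4) and (10) give
$$\sum_{j\notin S}a_j^\omega(Y_{\pi(j)}-\bar p)\le0 .$$

By a union bound, every sum of at most $D$ of the $Y_i$ is at most $\sqrt{2D\Lambda}$, except with probability $e^{-D}$. The ranks in $S$ therefore contribute at most $\|w\|_\infty\sqrt{2D\Lambda}=O(d\sqrt\ell/(Nh))=o(1)$.

Average over $\omega$, and use (2) and (3). Every stationary point satisfies
$$z_-\|x\|\le\varrho(x)\le(z_+^2+\theta^2)^{1/2}+o(1).$$
Since $z_\pm\to z_\alpha$ and $\theta>\theta_c$ is arbitrary, $r\le\theta_c/z_\alpha+o(1)$. Moving $x$ toward $x^\circ$ by $o(1)$ brings it into $\mathcal E_c$. □

For example, take $\alpha=0.95$ and the Epanechnikov kernel. In the limit, the worst local minimizer has $\sqrt{1+0.44/c}$ times the optimal volatility, whenever $\Omega$ contains portfolios that volatile.

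## 6. Block Coordinate Descent with a Fixed Penalty

Below the threshold, stationarity does not certify quality. A particular algorithm can nevertheless avoid the traps. Consider Algorithm 1 of Cui et al. (2018) with zero multiplier and with the penalty $\sigma$ held fixed:
$$y^{k+1}\in\arg\min_y\Big\{\phi(y)+\frac\sigma2\|y-V(x^k)\|_2^2\Big\},\qquad x^{k+1}\in\arg\min_{x\in\Omega}\|y^{k+1}-V(x)\|_2^2 .\tag{11}$$
Their Lemma 3 shows that the first subproblem is solved by sorting $V(x^k)$ into a vector $\omega$ and solving the convex program
$$\min\Big\{w^Ty+\frac\sigma2\|y-\omega\|_2^2:\ y_1\le\dots\le y_N\Big\}.\tag{12}$$
We use this solution.

**Assumption C.** The set $\Omega$ is compact. For each $x\in\Omega$, the loss $x^TL$ has a density between fixed constants $\underline f>0$ and $\bar f$ on $[q_{\alpha-\delta_0}(x),q_{\alpha+\delta_0}(x)]$.

Assumptions A and C both hold in the setting of Corollary 1. In this section, constants depend only on $\alpha,\delta_0,\varsigma,\underline f,\bar f$.

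**Lemma 5.** *Let Assumption C and (3) hold. Let $\sigma=1/(N\beta^2)$, where $\max\{h,(d\ell/N)^{1/3}\}\le\beta\le\beta_0$ and $\beta_0$ is a sufficiently small constant. Let $\omega$ be the sorted losses of any $x\in\Omega$, and let $y$ solve (12). Then $g=\sigma(\omega-y)$ is a unimodal probability vector supported on $|j/N-\alpha|\le C\beta$, and $\|g\|_\infty\le C/(N\beta)$.*

**Proof.** The optimality conditions are $g_j=w_j+\mu_j-\mu_{j-1}$, where $\mu_j\ge0$, $\mu_0=\mu_N=0$, and $\mu_j>0$ only if $y_j=y_{j+1}$. Hence $\sum_j g_j=1$ and $g_1\ge0$. There are two cases at each index:

- If $\mu_j>0$, then $g_{j+1}-g_j=\sigma(\omega_{j+1}-\omega_j)\ge0$.
- If $\mu_j=0$, then $g_j\le w_j$ and $g_{j+1}\ge w_{j+1}$.

Let $j_*$ be a mode of $w$, and let $j_0$ be the first index at or after $j_*$ with $\mu_{j_0}=0$. The two cases show that $g$ is nondecreasing up to $j_0$.

A later maximal run $\mu_i,\dots,\mu_{i'-1}>0$ would give $g_i>w_i\ge w_{i'}>g_{i'}$, contradicting the first case. Thus $g_j=w_j$ for $j>j_0$, and $g$ is nonnegative and unimodal. If $j_0$ lay to the right of the support of $w$, then $g_{j_0}\le0$ would force $g=0$. So $g$ vanishes to the right of that support.

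By (3), $\omega_j=q_{j/N}(x)+O(\epsilon_N)$ for $|j/N-\alpha|\le\delta_0/2$, and $\epsilon_N\le C_0\beta^{3/2}$. Let $l$ be the first index with $w_l>0$, and put $k=\lceil C_1N\beta\rceil$.

Suppose $g_j>0$ for some $j\le l-2k$. Then $\mu_i=\sum_{i'\le i}g_{i'}>0$ for $j\le i<l$, so $y_j=\dots=y_l$. Each of the $k$ indices $i\in[l-k,l)$ then has
$$g_i\ge\sigma(\omega_{l-k}-\omega_{l-2k})\ge\frac{\sigma C_1\beta}{2\bar f}.$$
These entries sum to at least $C_1^2/(2\bar f)$, which exceeds 1 for large $C_1$. This proves the claim about the support.

Finally, take $j$ in the support and $0\le j-i<\lceil N\beta\rceil$. Since $y$ is nondecreasing, $g_i\ge g_j-\sigma(\omega_j-\omega_i)\ge g_j-C\sigma\beta$. Summing over $i$ gives $g_j\le C/(N\beta)$. □

**Theorem 4.** *Let Assumptions A and C hold. Choose $\beta$ and $\sigma$ as in Lemma 5, where $h=0$ is allowed. With probability at least $1-3e^{-d}$, for every start $x^0\in\Omega$ and every $k\ge1$, the iterates (11) satisfy*
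$$q(x^k)\le\min_\Omega q+C\beta+\frac{D_0^2}{2k\beta^2},\qquad D_0^2=\frac1N\|V(x^0)-V(x^*)\|_2^2 .$$
*The same bound holds for every $x\in\Omega$ with $\varrho(x)\le\varrho(x^k)$.*

**Proof.** Apply Lemma 2 with $\delta$ a large constant multiple of $\beta$. Put $g^j=\sigma(V(x^j)-y^{j+1})$. By Lemma 5, $\|g^j\|_\infty d\ell\le C\beta^2$. Lemma 2, (3) and Assumption C then give
$$(g^j)^TV(x^*)\le q(x^*)+C\beta,\qquad(g^j)^TV(x^j)\ge q(x^j)-C\beta.\tag{13}$$

The vector $V(x^{j+1})$ is the projection of $V(x^j)-g^j/\sigma$ onto the convex set $V(\Omega)$. Therefore
$$\|V(x^{j+1})-V(x^*)\|_2^2\le\|V(x^j)-V(x^*)\|_2^2-\frac2\sigma(g^j)^T\big(V(x^j)-V(x^*)\big)+\frac{\|g^j\|_2^2}{\sigma^2}.$$
Sum over $j<k$, and use (13) and $\|g^j\|_2^2/\sigma\le\|g^j\|_\infty/\sigma\le C\beta$. This shows that the stated bound holds for some iterate $x^j$ with $j<k$.

Let $\mathcal M(x)$ be the optimal value of the first subproblem in (11) at $x$. It is nonincreasing along the iterates. Since $\phi$ is 1-Lipschitz in the maximum norm, Lemma 5 gives $\varrho(x)-C\beta\le\mathcal M(x)\le\varrho(x)$. Hence $\varrho(x^k)\le\varrho(x^j)+C\beta$. Finally, $|\varrho-q|\le C\beta$ throughout $\Omega$, by (3) and Assumption C. Both claims follow. □

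Thus $\lceil D_0^2/\beta^3\rceil$ iterations give accuracy $O(\beta)$, and any descent method applied afterward preserves it. For fixed $\beta$ and bounded $D_0$, the iteration count does not grow with $d$ or $N$.

## 7. Conclusion

Under our assumptions, the reliability of local solutions of the kernel VaR model is decided by comparing $Nh$, the order of the number of scenarios that the kernel averages, with $d\log(N/d)$. Bandwidth rules designed to estimate a single quantile ignore the dimension and can fall on the wrong side of this threshold.

The rule in the experiments of Cui et al. (2018) is an example. For a daily volatility of 2% and $N\le2{,}000$, it gives $Nh<10$, with at least 50 assets. Our theorems do not cover those data, their Gaussian kernel or their updates of the penalty and multiplier. They do suggest that the good solutions reported there owe more to the BCD penalty than to the kernel.

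Several cases remain open: the exact limit set for nonnormal returns, the threshold in fixed dimension, the upper bound for power-law tails, and signed weights such as those of quadratic VaR.
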